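# HOW FAR THE TEST SEGMENTS IN THE DING–TAN MINIMAX INEQUALITY CAN BE PROLONGED

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Ky Fan's minimax inequality [6] needs a coercivity condition once the underlying convex set $X$ is not compact. In the conditions of Allen [1] and Fan [7], each $y$ outside a compact set must satisfy $f(x,y)>0$ for some test point $x$ in a fixed compact convex set $X_0\subset X$. Ding–Tan [5, Theorem 1] let the test point move with $y$: it may lie in $y+\lambda(X_0-y)$ for any $\lambda\in[0,1]$. The same sets occur, with all $\lambda>0$ or all $\lambda<0$, in their fixed point theorems [5, Section 6], which however rely on an auxiliary convex function. We ask which values of $\lambda$ can be allowed in the minimax inequality itself.

We first show that all $\lambda\ge0$ can be allowed if $X$ is locally closed (for instance closed or open) and the dual space separates points. Any bounded set of $\lambda\ge0$ can be allowed if $X$ is closed in an arbitrary Hausdorff topological vector space. These results are not covered by the general coercivity condition of Chang [3] and Park [11]. Next we construct examples which mark the limits. For arbitrary convex sets the interval $[0,1]$ is best possible: for each $\lambda>1$, every infinite-dimensional Banach space contains a $\sigma$-compact convex set on which the inequality fails. No $\lambda<0$ can be allowed, even when $X$ is the whole of $\ell_2$. Finally, we show that Browder's fixed point theorem for maps with open fibres [2, Theorem 1] extends to inward and to outward maps on compact convex sets in $\mathbb R^2$, but to neither class in $\mathbb R^3$.

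**2. Preliminaries.** Topological vector spaces are real and Hausdorff, and $E^*$ is the continuous dual of $E$. We write $2^X$ for the family of all subsets of $X$, and $\mathrm{co}(A)$ and $\overline{\mathrm{co}}(A)$ for the convex hull and the closed convex hull of $A$. A set $X\subset E$ is *locally closed* if $X=\overline X\cap O$ for some open set $O$. For $\Lambda\subset\mathbb R$, $X_0\subset E$ and $y\in E$, put
$$T_\Lambda(X_0,y)=y+\bigcup_{\lambda\in\Lambda}\lambda(X_0-y).$$
If $X_0$ is non-empty and convex, then $T_{[0,1]}(X_0,y)=\mathrm{co}(X_0\cup\{y\})$.

Let $Y\subset E$. The *fibres* of $G:Y\to2^E$ are the sets $G^{-1}(x)=\{y\in Y:x\in G(y)\}$. They are *compactly open* if they meet each compact subset of $Y$ in a relatively open set. We call $G$ a *Browder map* if its values are non-empty and convex and its fibres are open in $Y$.

The first lemma comes from Yannelis–Prabhakar [12, Lemma 5.1] and the proof of [5, Theorem 3″].

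LEMMA 1. *If $G$ has open (resp. compactly open) fibres, then so has $y\mapsto\mathrm{co}(G(y))$.*

The second is a standard consequence of the theorems of Mazur, Krein–Milman and Milman.

LEMMA 2. *Let $A$ be a compact subset of a Banach space and let $\psi$ be a continuous linear functional with $\psi\ge0$ on $A$. Then $\overline{\mathrm{co}}(A)$ is compact and $\overline{\mathrm{co}}(A)\cap\ker\psi=\overline{\mathrm{co}}(A\cap\ker\psi)$.*

The next two lemmas are needed only for the examples.

LEMMA 3. *Let $X$ be a convex subset of a normed space and let $G:X\to2^X$ be a Browder map without fixed points. Then there is $f:X\times X\to[0,\infty)$, quasi-concave in $x$, $1$-Lipschitz in $y$ and zero on the diagonal, such that $f(x,y)>0$ if and only if $x\in G(y)$.*

Proof. Put $f(x,y)=\mathrm{dist}(y,X\setminus G^{-1}(x))$. The set $X\setminus G^{-1}(x)$ is closed in $X$ and contains $x$, which gives all the assertions except quasi-concavity. For $r>0$, the set $\{x:f(x,y)\ge r\}$ is the intersection of the convex sets $G(w)$ with $w\in X$ and $\|w-y\|<r$. ∎

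LEMMA 4. *Let $Y$ be a subset of a normed space $E$ with $0\in Y$, let $U$ be an open neighbourhood of $0$ in $Y$, and let $a\in E\setminus\{0\}$. Let $g:Y\setminus\{0\}\to E$ be continuous and without fixed points, and suppose that $y\notin[g(y),a]$ for all non-zero $y\in\mathrm{cl}_YU$. Then there is a Browder map $G:Y\to2^E$ without fixed points such that $a\in G(0)$ and $g(y)\in G(y)$ for $y\ne0$.*

Proof. For $y\neq0$, let $C(y)=[g(y),a]$ if $y\in\mathrm{cl}_YU$, and $C(y)=\{g(y)\}$ otherwise. The function $\delta(y)=\mathrm{dist}(y,C(y))$ is positive and lower semicontinuous on $Y\setminus\{0\}$. Let $G_0(y)$ consist of the open ball with centre $g(y)$ and radius $\delta(y)$ if $y\ne0$, together with the point $a$ if $y\in U$. Then $G_0$ has open fibres, so $G=\mathrm{co}\,G_0$ is a Browder map. We have $G(0)=\{a\}$. For $y\ne0$, every point of $G(y)$ is at distance less than $\delta(y)$ from $C(y)$, so $y\notin G(y)$. ∎

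The last lemma is our main tool. As in Browder [2], the proof uses partitions of unity and Brouwer's theorem. Since $G$ need not map its domain into itself, we use $m$ successive partitions, each adapted to the earlier ones.

LEMMA 5. *Let $X$ be a closed convex subset of a topological vector space $E$ with $0\in X$. Let $B=-B$ be a non-empty compact convex subset of $E$, let $m\ge4$ be an integer and let $D=X\cap3^mB$. Let $G:D\to2^X$ be a Browder map such that for each $y\in D$ there are $x_y\in G(y)$ and $\theta_y\ge4/m$ with*
$$\theta_yx_y+(1-\theta_y)y\in B.$$
*Then $G$ has a fixed point.*

Proof. Let $\|\cdot\|$ be the norm on $E_B=\mathrm{span}\,B$ whose closed unit ball is $B$. Note that each $x_y$ lies in $E_B$. The compact set $D$ always carries the topology of $E$.

We start with $m$ units of weight at the origin and exchange them, one at a time, for weights at the points $x_y$. For $j=1,\dots,m$ we shall choose a finite set $N_j\subset D$ and continuous functions $\varphi_{j,y}:D\to[0,1]$, $y\in N_j$, whose sum is at most $1$. Put $u_0=0$, $\alpha_0=m$ and
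$$u_j=u_{j-1}+\sum_{y\in N_j}\varphi_{j,y}\theta_yx_y,\qquad \alpha_j=\alpha_{j-1}+\sum_{y\in N_j}\varphi_{j,y}(\theta_y-1).$$
With $s_j=\sum_{i\le j}\sum_{y\in N_i}\varphi_{i,y}\le m$ we have, whatever the choices,
$$\alpha_j=(m-s_j)+\sum_{i\le j}\sum_{y\in N_i}\varphi_{i,y}\theta_y\ge4. \tag{2.1}$$
Thus $v_j=u_j/\alpha_j$ is a convex combination, with continuous coefficients, of finitely many points $x_y$ and of the origin, the latter having weight $(m-s_j)/\alpha_j$. For $0\le j\le m$ and $w\in D$, let
$$\rho_j=3^{m+1-j},\qquad B_j(w)=v_j(w)+\frac{\rho_j}{\alpha_j(w)}B,\qquad Y_j=\{w\in D:w\in B_j(w)\}.$$
Each $Y_j$ is compact because $B$ is closed in $E$. We shall arrange that

(1) $\sum_{y\in N_j}\varphi_{j,y}=1$ on $Y_{j-1}$;

(2) $\varphi_{j,y}(w)>0$ implies $x_y\in G(w)$;

(3) $B_j(w)\subset B_{j-1}(w)$ for every $w\in D$.

Suppose the first $j-1$ choices have been made, and write $v,\alpha,\rho$ for $v_{j-1},\alpha_{j-1},\rho_{j-1}$. Then $\rho\ge9$. For $y\in Y_{j-1}$, let $U_y$ be the set of all $w\in G^{-1}(x_y)$ such that
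$$\|\theta_yx_y+(1-\theta_y)v(w)\|<\frac{2\rho}3+(\theta_y-1)\frac{\rho}{\alpha(w)}. \tag{2.2}$$
This set is open in $D$, since $v$ is a continuous map into a finite-dimensional subspace of $E_B$.

We claim that $y\in U_y$. As $\|v(y)-y\|\le\rho/\alpha(y)$, the left side of (2.2) at $w=y$ is at most $1+|1-\theta_y|\rho/\alpha(y)$. Moreover $|1-\theta_y|\le(\theta_y-1)+2$, and (2.1) gives
$$1+\frac{2\rho}{\alpha(y)}\le1+\frac\rho2<\frac{2\rho}3.$$
This proves the claim.

Choose a finite set $N_j\subset Y_{j-1}$ such that the sets $U_y$, $y\in N_j$, cover $Y_{j-1}$. Choose continuous $\varphi_{j,y}:D\to[0,1]$, vanishing outside $U_y$, whose sum is at most $1$ on $D$ and equals $1$ on $Y_{j-1}$. Then (1) and (2) hold. At every point $w\in D$, (2.2) gives
$$\alpha_j\|v_j-v\|=\Big\|\sum_{y\in N_j}\varphi_{j,y}\big(\theta_yx_y+(1-\theta_y)v\big)\Big\|\le\frac{2\rho}3+(\alpha_j-\alpha)\frac\rho\alpha=\alpha_j\frac\rho\alpha-\rho_j.$$
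Hence $\|v_j-v\|+\rho_j/\alpha_j\le\rho/\alpha$, which proves (3).

Let $P\subset X$ be the convex hull of $0$ and the points $x_y$ with $y\in N_1\cup\dots\cup N_m$. For every $w\in D$ we have $v_m(w)\in P$ and, by (3),
$$v_m(w)\in B_m(w)\subset B_0(w)=\frac{3^{m+1}}mB\subset3^mB.$$
So $v_m$ maps the non-empty, finite-dimensional, compact convex set $P\cap D$ into itself. By Brouwer's theorem it has a fixed point $\hat y$. Then $\hat y\in B_m(\hat y)$, so $\hat y\in Y_j$ for all $j$ by (3), and $s_m(\hat y)=m$ by (1). Thus no weight is left at the origin in the convex combination $\hat y=v_m(\hat y)$. By (2), $\hat y\in G(\hat y)$. ∎

**3. A minimax inequality.** Our positive result is as follows.

THEOREM 1. *Let $X$ be a non-empty convex subset of a topological vector space $E$ and let $\Lambda\subset[0,\infty)$. Assume that either*

(a) *$X$ is closed and $\Lambda$ is bounded, or*

(b) *$X$ is locally closed and $E^*$ separates the points of $E$.*

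*Let $f:X\times X\to[-\infty,\infty]$ have the following properties:*

(i) *every function $f(x,\cdot)$ is lower semicontinuous on the compact subsets of $X$;*

(ii) *$\min_{x\in A}f(x,y)\le0$ whenever $A\subset X$ is finite and $y\in\mathrm{co}(A)$;*

(iii) *for some non-empty compact convex $X_0\subset X$ and some compact $K\subset X$, every $y\in X\setminus K$ admits a point $x\in X\cap T_\Lambda(X_0,y)$ with $f(x,y)>0$.*

*Then $\sup_{x\in X}f(x,\hat y)\le0$ for some $\hat y\in K$.*

Proof. Suppose not, and put $G(y)=\mathrm{co}\{x\in X:f(x,y)>0\}$. This set is non-empty for $y\in K$ by supposition, and for $y\notin K$ by (iii). By (i) and Lemma 1 the fibres of $G$ are compactly open. By (ii), $G$ has no fixed point.

Choose a finite set $A\subset X$ which meets $G(y)$ for all $y\in K$. Replace $X_0$ by the compact convex set $\mathrm{co}(X_0\cup A)$ and $\Lambda$ by $\Lambda\cup\{1\}$, and translate so that $0\in X_0$. Now $G(y)$ meets $T_\Lambda(X_0,y)$ for every $y\in X$. The value $\lambda=0$ plays no part, since $y\notin G(y)$. Writing $\theta=1/\lambda$, we obtain for each $y\in X$ a point $x\in G(y)$ and a number $\theta>0$ with
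$$1/\theta\in\Lambda,\qquad b:=\theta x+(1-\theta)y\in X_0. \tag{3.1}$$
Let $B=X_0-X_0$, so that $X_0\subset B$.

*Case* (a). Lemma 5 with $m\ge4\sup\Lambda$ gives a fixed point of $G$, a contradiction.

*Case* (b). We shall bound $\theta$ from below near $X_0$ and change $G$ elsewhere. Write $X=\overline X\cap O$ with $O$ open, and choose $\delta\in(0,1]$ such that $X_1=X_0+\delta B$ lies in $O$. Then $X_1$ is compact and convex, $0\in X_1\subset2B$, and $\overline X\cap X_1$ is a compact subset of $X$.

For $y\in\overline X\cap X_1$, the point $x$ in (3.1) lies in $\mathrm{span}\,B$. Hence some finite set $F\subset X\cap\mathrm{span}\,B$ meets $G(y)$ for all such $y$. Choose $\varepsilon\in(0,1]$ with $\varepsilon F\subset\delta B$, and then an integer $m\ge8/\varepsilon$. Put
$$D=\overline X\cap3^m(2B),\qquad V=\{y\in D\cap X:G(y)\cap F\ne\emptyset\}.$$
The set $D\cap X=D\cap O$ is open in the compact space $D$, so each of its points has a compact neighbourhood in $D$ which is contained in $X$. Therefore all the sets $G^{-1}(x)\cap D$ are open in $D$. In particular $D\setminus V$ is compact, and it is disjoint from $X_1$.

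The weak topology of $E$ is Hausdorff, so $X_1$ is weakly closed. Since $0\in X_1$, the Hahn–Banach theorem and compactness give $\xi_1,\dots,\xi_k\in E^*$ such that each $\xi_i<1$ on $X_1$ and $\max_i\xi_i>1$ on $D\setminus V$. The closed set
$$N=\{y\in D:\xi_i(y)\le1\text{ for all }i\}$$
is thus contained in $V$. For $y\in D$ define
$$H(y)=\{x\in\overline X:\xi_i(x)<\xi_i(y)\text{ for every }i\text{ with }\xi_i(y)\ge1\},$$
$$G'(y)=\begin{cases}H(y)\cap G(y)&\text{if }y\in N,\\ H(y)&\text{if }y\in D\setminus N.\end{cases}$$
The map $G'$ has convex values and no fixed point. For $x\in\overline X$, its fibre is
$$\big(G^{-1}(x)\cup(D\setminus N)\big)\cap\bigcap_{i=1}^k\{y\in D:\xi_i(y)<1\text{ or }\xi_i(y)>\xi_i(x)\},$$
which is open in $D$.

We check the remaining hypothesis of Lemma 5 for $\overline X$, $2B$ and $G'$. If $y\in D\setminus N$, then $0\in G'(y)$, and we take $x_y=0$, $\theta_y=1$. If $y\in N$, take $x,\theta,b$ as in (3.1) and $z\in G(y)\cap F$, and put
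$$x_y=\frac{\theta x+\varepsilon z}{\theta+\varepsilon}\in G(y),\qquad\theta_y=\frac{\theta+\varepsilon}{1+\varepsilon}\ge\frac\varepsilon2\ge\frac4m.$$
Then
$$b':=\theta_yx_y+(1-\theta_y)y=\frac{b+\varepsilon z}{1+\varepsilon}\in X_1\subset2B.$$
Since $x_y-y=(b'-y)/\theta_y$ and $\xi_i(b')<1$ for all $i$, we also have $x_y\in H(y)$. So $x_y\in G'(y)$. Lemma 5 now gives a fixed point of $G'$, a contradiction. ∎

The test sets may even be enlarged to the closed cones used in [5, Theorem 5(ii)]:

COROLLARY 1. *In case* (b), *Theorem 1 remains true if $T_\Lambda(X_0,y)$ is replaced by the closure of $T_{[0,\infty)}(X_0,y)$.*

Proof. The cone generated by a compact set not containing $0$ is closed, so $T_{[0,\infty)}(X_0,y)$ is closed for $y\notin X_0$. Apply Theorem 1 with $K\cup X_0$ in place of $K$. By hypothesis, the resulting point $\hat y$ cannot lie outside $K$. ∎

Theorem 1 of Ding–Tan [5] states that for $\Lambda=[0,1]$ the conclusion of Theorem 1 holds without (a) or (b). Their coercivity condition, like those of Allen [1] and Fan [7], implies the following one, used by Chang [3] and Park (see the survey [11]):

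(C) *there is a compact $K\subset X$ such that each finite subset of $X$ lies in a compact convex $L\subset X$ for which every $y\in L\setminus K$ admits a point $x\in L$ with $f(x,y)>0$.*

The hypotheses of Theorem 1 do not imply (C), even for $X=\mathbb R$. The function $f(x,y)=-y(x+2y)$ satisfies them with $X_0=K=\{0\}$ and $\Lambda=\{4\}$. But if $y$ is a point of largest modulus in a compact interval $L$, then $f(x,y)\le0$ for all $x\in L$.

When $f$ is concave in $x$ and zero on the diagonal, a test point with $\lambda>1$ can be pulled back to one with $\lambda=1$. This is how large values of $\lambda$ are handled in [5, Theorems 5 and 6]. The example just given shows that this step is not available under (ii) alone.

**4. An equivalent form.** As in [5], the minimax inequality can be restated for set-valued maps.

THEOREM 1′ (Fixed Point Version). *Let $X$, $E$ and $\Lambda$ be as in Theorem 1, with* (a) *or* (b) *satisfied. Let $G:X\to2^X$ be such that*

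(i) *its values are non-empty and convex and its fibres are compactly open;*

(ii) *for some non-empty compact convex $X_0\subset X$ and some compact $K\subset X$, $G(y)$ meets $T_\Lambda(X_0,y)$ for every $y\in X\setminus K$.*

*Then $G$ has a fixed point.*

Proof. Otherwise the characteristic function of $\{(x,y):x\in G(y)\}$ satisfies (i)–(iii) of Theorem 1, and then $G(\hat y)=\emptyset$. ∎

Conversely, Theorem 1 follows by applying Theorem 1′ to $G(y)=\mathrm{co}\{x:f(x,y)>0\}$. Under (a) or (b), Theorem 1′ with $\Lambda\supset[0,1]$ extends [5, Theorem 3′].

**5. Sharpness of the range of $\lambda$.** We first show that, without an assumption such as (a) or (b), not a single value $\lambda>1$ can be allowed.

THEOREM 2. *Let $E$ be an infinite-dimensional Banach space and let $\lambda>1$. There exist a $\sigma$-compact, relatively compact convex set $X\subset E$, a non-empty compact convex set $X_0\subset X$ and a Browder map $G:X\to2^X$ such that*

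(i) *$G(y)$ meets $y+\lambda(X_0-y)$ for every $y\in X$;*

(ii) *$G$ has no fixed point.*

Proof. A normalized basic sequence $(z_n)$ in $E$ gives a continuous linear injection $\xi\mapsto\sum2^{-n}\xi_nz_n$ of $\ell_2$ into $E$, and this is a homeomorphism on compact sets. It therefore suffices to work in the Hilbert space $\mathbb R\times\ell_2\times\ell_2\times\mathbb R$. We write its points as $y=(t(y),u(y),p(y),r(y))$ and denote the coordinates of $u(y)$ by $u_n(y)$, $n\ge1$. Put $\theta=1/\lambda\in(0,1)$.

*Step* 1: *the sets.* Let $(e_n)$ be the unit vector basis of $\ell_2$. The set $Q=\overline{\mathrm{co}}\{e_n/n:n\ge1\}$ is compact and contains $0$. Put
$$a_n=(0,e_n/n,0,0),\qquad\Gamma=\{0\}\cup\{a_n:n\ge1\},\qquad c(v)=(1,0,v,\|v\|^2)\quad(v\in Q).$$
Then $L=\overline{\mathrm{co}}(\Gamma\cup c(Q))$ is compact and $u(L)\subset Q$. For $v\in Q$, consider the linear functional
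$$\psi_v(y)=r(y)-2\langle p(y),v\rangle+t(y)\|v\|^2.$$
It vanishes on $\Gamma$, and $\psi_v(c(v'))=\|v-v'\|^2$. So $\psi_v\ge0$ on $L$. By Lemma 2, $L\cap\ker\psi_v=\overline{\mathrm{co}}(\Gamma\cup\{c(v)\})$, and on this set $p(y)=t(y)v$.

The function $\Psi(y)=\psi_{u(y)}(y)$ is continuous and non-negative on $L$. Let
$$Z=\{y\in L:t(y)\ge1/2,\ \Psi(y)=0\}.$$
If $y\in Z$ and $\psi_v(y)=0$, then $t(y)u(y)=p(y)=t(y)v$. Thus
$$y\in Z\ \text{ and }\ \psi_v(y)=0\quad\text{imply}\quad u(y)=v. \tag{5.1}$$

Let $R\subset L\times L$ consist of the pairs $(y,x)$ of the following three types:

(1) $y\in L$ and $x=c(u(y))$;

(2) $y\in Z$ and $x=a_n$, where $u_n(y)=0$;

(3) $y\in Z$ and $x=0$.

Since $Z$ is compact and $a_n\to0$, the set $R$ is compact. Define
$$M=\{(1-\theta)y+\theta x:(y,x)\in R\},\qquad X_0=\overline{\mathrm{co}}(M),\qquad X=\mathrm{co}(X_0\cup\Gamma\cup c(Q)).$$
Then $X_0$ is compact and $X_0\subset X\subset L$. As the convex hull of a compact set, $X$ is $\sigma$-compact.

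*Step* 2: *if $y\in X\cap Z$, then $u_n(y)=0$ for some $n$.* Suppose that $v=u(y)$ has no zero coordinate. Let $(y',x')\in R$ be such that $\psi_v((1-\theta)y'+\theta x')=0$. Since $0<\theta<1$, both $\psi_v(y')$ and $\psi_v(x')$ vanish. It follows that $u(y')=v$: for type (1) because $\psi_v(x')=\|v-u(y')\|^2$, and for types (2) and (3) by (5.1). Type (2) is then impossible, so $u(x')=0$. Hence $u$ has the constant value $(1-\theta)v$ on $M\cap\ker\psi_v$ and, by Lemma 2, on $X_0\cap\ker\psi_v$.

Now write $y=\beta b+(1-\beta)z$ with $\beta\in[0,1]$, $b\in X_0$ and $z\in\mathrm{co}(\Gamma\cup c(Q))$. As $\psi_v(y)=\Psi(y)=0$, either $\beta=0$ or $\psi_v(b)=0$. In both cases
$$v=\beta(1-\theta)v+(1-\beta)u(z).$$
But $u(z)$ has finite support and $\beta(1-\theta)<1$. So $v$ has finite support, a contradiction.

*Step* 3: *the map.* For $y\in X$, let $G(y)$ be the convex hull of
$$\{a_n:nu_n(y)<2^{-n-1}\}\ \cup\ \{c(v):v\in Q,\text{ and }t(y)<1/2\text{ or }\|v-u(y)\|^2<\Psi(y)\}. \tag{5.2}$$
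By Lemma 1, $G$ has open fibres. If $y\in X\setminus Z$, then $x=c(u(y))$ lies in $G(y)$. If $y\in X\cap Z$, Step 2 gives an $n$ with $u_n(y)=0$, and $x=a_n$ lies in $G(y)$. In either case $(y,x)\in R$, so $b=(1-\theta)y+\theta x\in X_0$ and $x=y+\lambda(b-y)$. Thus $G$ is a Browder map satisfying (i).

Suppose that $y\in G(y)$. Write $y=\sum\alpha_na_n+\sum\beta_jc(v_j)$ as a finite convex combination, with positive coefficients, of points of (5.2). Comparing $u$-coordinates gives $\alpha_n=nu_n(y)<2^{-n-1}$. So $t(y)=\sum\beta_j>1/2$. Hence $\|v_j-u(y)\|^2<\Psi(y)$ for all $j$, and
$$\Psi(y)=\psi_{u(y)}(y)=\sum\beta_j\|v_j-u(y)\|^2<\Psi(y).$$
This contradiction proves (ii). ∎

Negative values of $\lambda$ fail on the half-line $X=[0,\infty)$ for a simple reason: take $f(x,y)=x-y$ and $X_0=K=\{0\}$. That example depends on the boundary of $X$, and in view of [5, Theorem 5′] one might still expect an outward version for $X=E$. This is also false.

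THEOREM 3. *Let $X=\ell_2$ and let $\lambda<0$. There exist a non-empty compact convex set $X_0\subset X$ and a Browder map $G:X\to2^X$ such that*

(i) *$G(y)$ meets $y+\lambda(X_0-y)$ for every $y\in X$;*

(ii) *$G$ has no fixed point.*

Proof. Identify $X$ with $\mathbb R\times\ell_2$, write $y=(s,z)$ and put $a=(1,0)$. The weighted shift $Se_n=e_{n+1}/n$ is compact and has no eigenvalues, and its range is orthogonal to $e_1$. With $s^\pm=\max(\pm s,0)$, define
$$h(y)=\Big(1-\frac{s^+}{\|y\|},\ \frac{Sz+s^-e_1}{\|y\|}\Big)\qquad(y\ne0).$$
The map $h$ is continuous and has relatively compact range. Let $X_0$ be a compact convex set containing this range and the point $a/\lambda$. We claim that the equation
$$h(y)=y+\tau(a-y),\qquad y\ne0,\quad\tau\ge0, \tag{5.3}$$
has no solution with $s<1$, and none with $\tau=0$.

*Case* 1: $s\le0$. The first coordinate of (5.3) reads $1=s+\tau(1-s)$, so $\tau=1$. The second then gives $Sz+s^-e_1=0$. Hence $s=0$ and $z=0$, which is excluded.

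*Case* 2: $s>0$. The second coordinate reads $Sz=(1-\tau)\|y\|z$, so $z=0$. The first then gives $0=s+\tau(1-s)$, which is impossible if $s<1$ or $\tau=0$.

By the claim, $g(y)=y+\lambda(h(y)-y)$ has no fixed point. Suppose that $y\ne0$, $s\le1/2$ and $y=(1-\sigma)g(y)+\sigma a$ with $\sigma\in[0,1]$. Then $\sigma<1$, and (5.3) holds with $\tau=\sigma/((1-\sigma)|\lambda|)$, contrary to the claim. So Lemma 4 applies with $U=\{y:s<1/2\}$. The resulting map satisfies (ii). It satisfies (i) because $a\in\lambda X_0$ and $g(y)\in y+\lambda(X_0-y)$ for $y\neq0$. ∎

By Lemma 3, each of Theorems 2 and 3 yields a function $f$ which satisfies (i)–(iii) of Theorem 1, with $\Lambda=\{\lambda\}$ and any compact $K\subset X$, although $\sup_xf(x,y)>0$ for every $y$. This function is quasi-concave in $x$, Lipschitz in $y$ and zero on the diagonal. So the failure persists under the continuity and concavity hypotheses of Fan's original inequality.

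Call a set $\Lambda\subset\mathbb R$ *sufficient for $X$* if conditions (i)–(iii) of Theorem 1 always imply its conclusion on $X$.

COROLLARY 2. *Let $E$ be an infinite-dimensional Banach space and let $\Lambda\subset\mathbb R$. Then*

(1) *$\Lambda$ is sufficient for all non-empty convex subsets of $E$ if and only if $\Lambda\subset[0,1]$;*

(2) *$\Lambda$ is sufficient for all non-empty closed convex subsets of $E$ if and only if $\Lambda\subset[0,\infty)$.*

Proof. The "if" parts are [5, Theorem 1] and case (b) of Theorem 1. A subset of a sufficient set is sufficient. The half-line example therefore excludes every $\lambda<0$ in both parts, and Theorem 2 with Lemma 3 excludes every $\lambda>1$ in (1). ∎

We have not decided whether Theorem 2 has a finite-dimensional analogue, nor whether the boundedness of $\Lambda$ in (a) is needed when $E^*$ does not separate points.

**6. Inward and outward Browder maps.** Let $D\subset E$ be non-empty, compact and convex. A map $G:D\to2^E$ is *inward* if $G(y)$ meets $T_{[0,\infty)}(D,y)$ for every $y\in D$. It is *outward* if $G(y)$ meets $T_{(-\infty,0]}(D,y)$ for every $y\in D$.

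In locally convex spaces, such maps have fixed points if they are single-valued and continuous (Halpern–Bergman [9]). For upper semicontinuous maps see Browder [2] and Halpern [8], and for non-compact domains see Park [10]. It would be natural to prove Theorem 1′ by applying a theorem of this kind to the restriction of $G$ to a compact convex set. For Browder maps, however, no such general theorem exists.

THEOREM 4. *There is a compact convex set $D\subset\mathbb R^3$ with the following property. For every $\lambda\in\mathbb R\setminus[0,1]$ there is a Browder map $G:D\to2^{\mathbb R^3}$ without fixed points such that $G(y)$ meets $y+\lambda(D-y)$ for every $y\in D$.*

Proof. Let $\Delta$ be a closed disc in $\mathbb R^2\times\{0\}$ whose boundary circle $C$ passes through $0$. Put $q=(0,0,1)$, $D=\mathrm{co}(\Delta\cup\{q\})$ and $a=\lambda q\notin D$.

For $c\in C\setminus\{0\}$, the line through $a$ and $c$ meets $D$ only in $c$. Indeed, if $(1-s)c+sa\in D$, then $0\le s\lambda\le1$ and $(1-s)c\in(1-s\lambda)\Delta$. Since $\mathbb Rc\cap\Delta=[0,c]$, we get $1-s\le1-s\lambda$. Thus $s\lambda\ge0$ and $s(1-\lambda)\ge0$. As $\lambda(1-\lambda)<0$, this forces $s=0$.

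Let $\gamma:\mathbb R\to C\setminus\{0\}$ be a homeomorphism. The set $C\setminus\{0\}$ is closed in $D\setminus\{0\}$, so by Tietze's theorem $\gamma^{-1}$ extends to a continuous function $\eta$ on $D\setminus\{0\}$. For $y\in D\setminus\{0\}$, put
$$h(y)=\gamma(\eta(y)+1),\qquad g(y)=y+\lambda(h(y)-y).$$
Neither map has a fixed point. If $y\in[g(y),a]$, then $h(y)-y$ is a multiple of $a-y$, so $y$ lies on the line through $a$ and $h(y)$. By the preceding paragraph $y=h(y)$, which is impossible. Since $a\in\lambda D$, Lemma 4 with $Y=U=D$ gives the required map. ∎

The proof uses two familiar ingredients. One is that a shift along a closed copy of $\mathbb R$ gives a map without fixed points. The other is that the points of a convex body which are visible from an exterior point need not form a closed set; for visible points see Deutsch–Hundal–Zikatanov [4]. The dimension in Theorem 4 cannot be lowered:

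THEOREM 5. *Let $D\subset\mathbb R^2$ be non-empty, compact and convex. Every inward, and every outward, Browder map $G:D\to2^{\mathbb R^2}$ has a fixed point.*

Proof. Suppose that $G$ has no fixed point. For $y\in D$, choose $x_y=y+\lambda(b-y)\in G(y)$ with $b\in D\setminus\{y\}$, where $\lambda>0$ in the inward case and $\lambda<0$ in the outward case. Put $\tau_y=(\operatorname{sgn}\lambda)/(1+|\lambda|)$. The point $z=y+\tau_y(x_y-y)$ lies strictly between $y$ and $b$. We claim that
$$w+\tau_y(x_y-w)\in D\quad\text{for all }w\in D\text{ close to }y. \tag{6.1}$$
This is clear if $z$ is an interior point of $D$. Otherwise, a supporting line $\ell$ of $D$ at $z$ contains $y$ and $b$, and hence $x_y$. Let $\Pi=\ell$ if $D\subset\ell$; if not, let $\Pi$ be the closed half-plane bounded by $\ell$ which contains $D$. Then $D$ is a neighbourhood of $z$ in $\Pi$. The point in (6.1) lies in $\Pi$ because $\tau_y<1$, and it tends to $z$ as $w\to y$. This proves the claim.

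Cover $D$ by finitely many open sets $U_i\subset G^{-1}(x_{y_i})$ on which (6.1) holds with $y=y_i$, and let $(\varphi_i)$ be a subordinate partition of unity. The continuous map
$$w\mapsto w+\sum_i\varphi_i(w)\tau_{y_i}(x_{y_i}-w)$$
sends $D$ into itself, so it has a fixed point $\hat y$. All the $\tau_{y_i}$ have the same sign. Hence $\hat y$ is a convex combination of those $x_{y_i}$ for which $\varphi_i(\hat y)>0$, and so $\hat y\in G(\hat y)$, a contradiction. ∎

The same argument, applied to a ball containing $X_0$ in its interior, shows that Theorem 3 has no analogue with $X=\mathbb R^n$.
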